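# Byzantine-Robust Zeroth-order Learning over Any Network with the Attack-Free Minimax Constant in High Dimensions

Claude

*Autonomous unpublished manuscript*

Abstract—**We consider workers that hold i.i.d. data, observe only loss values, and communicate over an arbitrary network with any number of Byzantine attackers. For this problem, Cao and Lai bound an aggregate empirical objective by $\mathcal O(1/T)$. We propose zeroth-order validated descent (ZOVD) and prove geometric convergence of the expected excess population risk of individual honest workers, down to a statistical error. We assume smooth convex losses, a strongly convex risk, and a fixed set of attackers that cannot see unused samples. In high dimension $d$, with moderate conditioning and suitable local budgets, every member of a connected set of $h$ honest workers attains $1+o(1)$ times the minimax risk of $h$ workers pooling their data and function evaluations without attack. This holds for $h\le d^{1/7-\eta}$, for any fixed $\eta>0$, in polynomial time with two vectors per message. It holds for $h\le d^{1-\eta}$ with exponential time and communication. A lower bound shows that the exponent $1$ cannot be increased.**

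## I. Introduction

Learning tasks are often spread over a network because no single machine holds enough data. When the loss comes from a simulator or another black box, the machines must also work from function values alone. Optimal orders for such zeroth-order problems are known for a single machine [1]. A network should do better, but a compromised worker can falsify both its own messages and those it relays.

Most defenses restrict the attackers. The statistical rates in [2] and the zeroth-order method in [3] use a server and an honest majority. The decentralized methods in [4], [5] need a graph that is well connected relative to the number of attackers. The first-order method in [6] recovers the attack-free order of convergence by identifying a minority of attackers in a contamination model. The sketching method in [7] allows any number of attackers, but converges to a neighborhood of the solution, and its zeroth-order version is heuristic.

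The closest work is ZOAR-ADMM of Cao and Lai [8], whose cumulative deviation test also appears in [9]. Theorems 2 and 3 of [8] bound $\sum_i[\overline f^{(i)}(\hat\theta_{i,T})-\overline f^{(i)}(\theta^*)]$ by $\mathcal O(1/T)$ on each surviving subnetwork. Here $\overline f^{(i)}$ is the empirical risk of worker $i$, and $\hat\theta_{i,T}$ is its averaged iterate. This sum is nonpositive when each worker simply minimizes its own empirical risk, so the bound does not measure the benefit of cooperation.

In this paper, we bound the expected largest excess population risk in a connected set of $h$ honest workers, at the last iterate. Theorem 1 gives geometric convergence to an explicit statistical error. Theorem 2 and Corollary 1 reduce this error, in the high-dimensional regimes stated there, to

$$(1+o(1))\,\frac{d\sigma^2}{2\mu h\min\{m,Q/d\}}.\tag{1}$$

Here $m$ and $Q$ are the numbers of samples and function evaluations per worker, $\mu$ is the strong convexity constant, and $\sigma^2$ bounds the gradient noise in each direction. Theorem 3 shows that (1) is optimal, including its constant, even if the attackers stay silent. The whole run needs no more function evaluations than one gradient estimate of ZOAR-ADMM. To our knowledge, no earlier method attains this constant on arbitrary networks with arbitrarily many attackers.

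In the proposed method, messages only suggest directions, and a worker moves along a direction according to the slope measured on its own fresh data. If no honest worker can make progress, then honest neighbors nearly agree and no local gradient estimate gives a descent direction. The average of these estimates then gives none either. This forces the accuracy of pooled data, although nobody knows which estimates to average.

Several ingredients are borrowed. Checking untrusted input against trusted data appears in [10]–[13], and aggregation through agreement is studied without attackers in [14]. We also use path-labelled relaying [15], medians of means [16], and the control variate of [17], which gives sharp single-machine constants in [18].

## II. Model

The goal is to minimize $F(\theta)=\mathbb E f(X,\theta)$ over $\mathbb R^d$, where $X\sim\mathcal D$. Let $\theta^*$ be the minimizer, let $\Phi(\theta)=F(\theta)-F(\theta^*)$, and let $U>0$ be an upper bound on $\Phi(0)$.

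There are $n$ workers on an undirected graph with degrees at most $\Delta$, where $\Delta\ge1$. They communicate in synchronous rounds and need not know the graph. Each honest worker has $m$ samples from $\mathcal D$, and all samples are independent. A worker accesses a sample $X$ only through exact values of $f(X,\cdot)$.

**Assumption 1.** *Each $f(X,\cdot)$ is convex with an $L$-Lipschitz gradient. The risk $F$ is finite and $\mu$-strongly convex, and $\nabla F=\mathbb E\nabla f$. We write $\kappa=L/\mu$.*

**Assumption 2.** *For every unit vector $v$, $\mathbb E\langle\nabla f(X,\theta^*),v\rangle^2\le\sigma^2$.*

**Assumption 3.** *The set of attackers is fixed but unknown. Attackers may collude and send different messages to different neighbors. They know $\mathcal D$, the graph and the entire past of the execution. They do not know samples or random bits that have not yet been used.*

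Compared with [8], we need neither sub-exponential tails nor a compact parameter set. On the other hand, we require convexity and smoothness of every sample on $\mathbb R^d$, rather than with high probability on a compact set. The restriction on the attackers' knowledge is not stated in [8], and our proofs use it.

An *honest group* is a fixed set $S$ of honest workers that induces a connected subgraph. It need not be maximal. We write $h=|S|$ and study

$$G_t=\max_{i\in S}\Phi(\theta_i^t).$$

This also controls disagreement, since $\|\theta_i^t-\theta_j^t\|^2\le 8G_t/\mu$ for $i,j\in S$.

## III. Algorithm

The parameters are a spacing $u>0$ and integers $K\ge1$, $\rho\ge2$, $p\ge1$ and $1\le q\le d$. Set

$$H=\rho^K,\quad J=\lceil\rho\log_2(e\Delta)+\log_2(3Kd)\rceil,\quad M=KJ+1,\quad \beta=\tfrac12Lud^{3/2}.$$

For a fresh sample $X$ and independent uniform vectors $a_1,\dots,a_q\in\{\pm1\}^d$, define

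$$g(\theta)=\frac1q\sum_{l=1}^q\frac{f(X,\theta+ua_l)-f(X,\theta)}{u}\,a_l.\tag{2}$$

A *batch estimate* is the mean of $p$ independent copies of (2).

Each worker numbers its links from $1$ to at most $\Delta$. A *label* is a word $w$ over $\{1,\dots,\Delta\}$ of length $|w|<H$. To *relay* a quantity, each worker stores its own value under the empty label. Then, for $H-1$ rounds, it stores under $(l,w)$ whatever the neighbor on link $l$ reports for label $w$. Missing or malformed values are replaced by zero. If $w$ describes a walk through honest workers, the value stored under $w$ is the true value at the end of that walk.

A *team* is a nonempty set of labels that is closed under taking prefixes. The only team of size one consists of the empty label. Write $\operatorname{dir}(x)=x/\|x\|$ and $\operatorname{dir}(0)=0$.

**Algorithm 1: ZOVD.** Initialize $\theta_i^0=0$. In each iteration, worker $i$ does the following.

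1. Compute a batch estimate $g_i$ at $\theta_i$, called the *working gradient*. Relay $(\theta_i,g_i)$, and let $(\theta_w,g_w)$ be the values stored under label $w$.
2. Set $C_0=\emptyset$. For $1\le k\le K$, set
$$C_k=\{\operatorname{dir}(\theta_w-\theta_i):|w|<\rho^k\}\cup\Big\{\operatorname{dir}\Big(-\sum_{w\in\mathcal T}g_w\Big):\mathcal T\text{ a team},\ |\mathcal T|\le\rho^k\Big\}.$$
Let $P_K=C_K$.
3. For $k=K-1,\dots,0$, in this order:
   - Compute $J$ fresh batch estimates at $\theta_i$, called *test vectors*. Relay them if $k\ge1$.
   - For each team of size $\rho^k$, define the *score* of $v\in P_{k+1}$ as the median of its inner products with the $\rho^kJ$ test vectors stored under the team's labels. Select one $v$ of lowest score.
   - Let $P_k$ consist of $C_k$ and all selected directions.
4. Now $P_0=\{v\}$. If $\hat s$ is the score with which $v$ was selected at level $0$, update $\theta_i\leftarrow\theta_i-(\hat s/L)v$.

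An iteration uses $Mp$ samples and $Mp(q+1)$ evaluations. When $K=1$ and $\rho=2$, it takes one round, sends two vectors per link, and compares at most $2\Delta+2$ directions. In general, its time and communication grow as $(e\Delta)^{\mathcal O(H)}$.

**Algorithm 2: Two-phase ZOVD.** Take $q=d$.

1. Run $T$ iterations of Algorithm 1.
2. With $m_0$ fresh samples $X_s$ and the standard basis $v_1,\dots,v_d$, compute
$$\hat g_i=\frac1{m_0}\sum_{s=1}^{m_0}\sum_{l=1}^d\frac{f(X_s,\theta_i^T+uv_l)-f(X_s,\theta_i^T)}{u}\,v_l.$$
3. Run $T$ more iterations with a modified working gradient. It equals $\hat g_i$, plus a batch estimate at $\theta_i^t$, minus a batch estimate at $\theta_i^T$. These two batch estimates share the same fresh samples and sign vectors.

## IV. Convergence Analysis

We first control the gradient estimates and the scores. We then bound the effect of an arbitrary attack on one iteration, and finally solve the resulting recursion.

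Call an honest group of size $h\le d$ *$\omega$-admissible* if at least one of the following holds:

- **(A)** $\omega\ge1152\kappa^3h^3$;
- **(B)** $h\le H$ and $\omega\ge(5\kappa)^{2K+4}$.

Case (A) places no condition on $H$, so it covers the one-round version of the algorithm. We fix such a group $S$. Within one iteration we omit the index $t$ and mark updated quantities by a superscript $+$.

### A. Accuracy of the zeroth-order estimates

The *ideal version* of an estimate replaces difference quotients by directional derivatives. By smoothness, batch estimates and $\hat g_i$ are within distance $\beta$ of their ideal versions. Every working gradient is therefore within $3\beta$ of its ideal version.

**Lemma 1.** *Let $g^\circ$ be the ideal version of (2). Then $\mathbb Eg^\circ(\theta)=\nabla F(\theta)$. Moreover, for $\lambda\in(0,1]$ and $\|v\|\le1$,*

$$\mathbb E\|\nabla f(X,\theta)\|^2\le(1+\lambda)d\sigma^2+4L\Phi(\theta)/\lambda,\tag{3}$$

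$$\mathbb E\|g^\circ(\theta)\|^2\le(4d/q)\,(d\sigma^2+2L\Phi(\theta)),\tag{4}$$

$$\operatorname{Var}\langle g^\circ(\theta),v\rangle\le8\,(d\sigma^2/q+2L\Phi(\theta)).\tag{5}$$

*If $q=d$ and the same randomness is used at both points, then*

$$\mathbb E\|g^\circ(\theta)-g^\circ(\theta')\|^2\le8L(\Phi(\theta)+\Phi(\theta')).\tag{6}$$

*Proof.* A convex $L$-smooth function $\psi$ satisfies $\|\nabla\psi(x)-\nabla\psi(y)\|^2\le2L[\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle]$ [19, Theorem 2.1.5]. Taking expectations gives

$$\mathbb E\|\nabla f(X,\theta)-\nabla f(X,\theta^*)\|^2\le2L\Phi(\theta).$$

Together with Assumption 2 and Young's inequality, this proves (3) and gives $\mathbb E\langle\nabla f(X,\theta),v\rangle^2\le2\sigma^2+4L\Phi(\theta)$.

For fixed $y$, the vector $q^{-1}\sum_l\langle y,a_l\rangle a_l$ has mean $y$ and second moment $(1+(d-1)/q)\|y\|^2\le(2d/q)\|y\|^2$. This proves unbiasedness, (4) and (6).

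Finally, $\mathbb E[\langle y,a_l\rangle^2\langle a_l,v\rangle^2]\le3\|y\|^2$. By the law of total variance, the left side of (5) is at most $2\sigma^2+4L\Phi(\theta)+(3/q)(2d\sigma^2+4L\Phi(\theta))$. Since $1\le q\le d$, (5) follows. ∎

For $j\in S$, let $\xi_j$ be the ideal working gradient minus $\nabla F(\theta_j)$. Define

$$\chi=\Big\|\frac1h\sum_{j\in S}\xi_j\Big\|,\qquad \Xi^2=\frac1h\sum_{j\in S}\|\xi_j\|^2.$$

Each $\xi_j$ is a sum of at most two errors. Each of these errors is centered and independent across workers, conditionally on the past at the time it is drawn. Hence $\mathbb E\langle\xi_j,\xi_{j'}\rangle=0$ for $j\ne j'$, and

$$\mathbb E\,\Xi^2=h\,\mathbb E\chi^2.\tag{7}$$

For each $i\in S$, fix an ordering of $S$ that starts at $i$ and in which every later worker is adjacent to an earlier one. Joining each worker to such a predecessor gives a spanning tree. Let $S_{i,k}$ be the first $\min\{\rho^k,h\}$ workers. The labels of their tree paths from $i$ form a team $\mathcal T_{i,k}$ whose relayed values are all correct. Put

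$$r_{i,k}=L\max_{j\in S_{i,k}}\|\theta_j-\theta_i\|,$$

so that $r_{i,0}=0$.

**Lemma 2.** *In each iteration there is a random variable $\nu\ge3\beta$ with the following property. For all $i\in S$, all $k<K$ with $\rho^k\le h$, and all $v$ in the list $P_{k+1}$ of worker $i$, the score of $v$ for $\mathcal T_{i,k}$ is within $r_{i,k}+\nu$ of $\langle\nabla F(\theta_i),v\rangle$. Conditionally on the start of the iteration,*

$$\mathbb E\nu^2\le\frac{512}{p}\Big(\frac{d\sigma^2}{q}+2LG\Big)+18\beta^2.\tag{8}$$

*Proof.* Encode a team of size at most $N$ by listing, in breadth-first order, which children of each label are present. After padding with zeros, this gives a binary word of length $\Delta N$ with fewer than $N$ ones. There are thus at most $(e\Delta)^N$ such teams. The same bound holds for labels of length less than $N$, since each determines the team of its prefixes. Under any attack, therefore, $|P_{k+1}|\le3(e\Delta)^{\rho^{k+1}}$. With $N_k=\rho^kJ$, the choice of $J$ gives

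$$Kh\,|P_{k+1}|\le2^{N_k},\qquad N_k\ge4.$$

Let $s^2=8(d\sigma^2/q+2LG)/p$. Condition on the past just before the level-$k$ test vectors are drawn. This fixes $P_{k+1}$. For a given $v$, consider the $N_k$ errors $|\langle y-\nabla F(\theta_j),v\rangle|$, where $j\in S_{i,k}$ and $y$ is an ideal test vector of $j$. They are independent, and by (5) each has second moment at most $s^2$.

Let $\zeta_{i,k,v}$ be the $\lceil N_k/2\rceil$-th largest of these errors. Chebyshev's inequality and a union bound over subsets give $\Pr(\zeta_{i,k,v}>xs)\le(2/x)^{N_k}$ for $x\ge1$. Thus $\zeta=\max_{i,k,v}\zeta_{i,k,v}$ satisfies $\Pr(\zeta>xs)\le(4/x)^4$ for $x\ge4$. Integrating gives $\mathbb E\zeta^2\le32s^2$.

More than half of the actual inner products are within $\zeta+\beta+r_{i,k}$ of $\langle\nabla F(\theta_i),v\rangle$, so their median is too. Take $\nu=\zeta+3\beta$. ∎

### B. Effect of Byzantine attackers on one iteration

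Define the best descent slope in the list $P_k$ of worker $i$ by

$$b_{i,k}=\max\Big\{0,\ \max_{v\in P_k}-\langle\nabla F(\theta_i),v\rangle\Big\}.$$

**Lemma 3.** *For $i\in S$ and $k<K$ with $\rho^k\le h$,*

$$b_{i,k+1}\le b_{i,k}+2r_{i,k}+2\nu,\tag{9}$$

$$\Phi(\theta_i^+)\le\Phi(\theta_i)-\frac{b_{i,0}^2}{2L}+\frac{\nu^2}{2L}.\tag{10}$$

*Proof.* The direction selected for $\mathcal T_{i,k}$ belongs to $P_k$ and has the lowest score in $P_{k+1}$. Lemma 2 then gives (9).

Let $s=\langle\nabla F(\theta_i),v\rangle$ for the final direction $v$. By smoothness, the update changes $F$ by at most

$$-\frac{s\hat s}{L}+\frac{\hat s^2}{2L}=\frac{(\hat s-s)^2-s^2}{2L}.$$

Since $|\hat s-s|\le\nu$ and $|s|\ge b_{i,0}$, (10) follows. ∎

Thus a direction supplied by an attacker can raise the risk only through the measurement error $\nu$. The next two lemmas show that attackers cannot stall progress either. Both hold on every sample path. Fix $\lambda\in(0,1]$ and let $c=\lambda^2/\omega$.

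**Lemma 4.** *In case (A), let $V=G+\frac\lambda h\sum_{j\in S}\Phi(\theta_j)$ and $Y=(1+\frac\lambda2)\chi^2+\frac{\lambda}{2h}\Xi^2$. Then*

$$V^+\le(1-c)V+\frac{c(1+\lambda)Y}{2\mu}+\frac{4\nu^2}{L}.$$

*Proof.* Write $b_j=b_{j,1}$ and $\|b\|^2=\sum_{j\in S}b_j^2$. By (9), $b_j^2\le2b_{j,0}^2+8\nu^2$. Applying (10) to both parts of $V$ gives

$$V^+\le V-\frac{\lambda\|b\|^2}{4Lh}+\frac{3\nu^2}{L}.\tag{11}$$

If $j,j'\in S$ are adjacent, each has the direction toward the other in its list $P_1$. Therefore

$$(b_j+b_{j'})\|\theta_j-\theta_{j'}\|\ge\langle\nabla F(\theta_j)-\nabla F(\theta_{j'}),\theta_j-\theta_{j'}\rangle\ge\mu\|\theta_j-\theta_{j'}\|^2.$$

Let $i$ attain the maximum $G$, and put $\gamma=\nabla F(\theta_i)$. Summing along a simple path in $S$ shows that, for every $j\in S$,

$$\|\nabla F(\theta_j)-\gamma\|\le2\kappa\sqrt h\,\|b\|.$$

Set $z=3\kappa\sqrt h\,\|b\|+\nu$. The list $P_1$ of worker $j$ contains $\operatorname{dir}(-g_j)$, so $\langle\nabla F(\theta_j),g_j\rangle\le b_j\|g_j\|$. Hence $\langle\gamma,g_j\rangle\le z\|g_j\|$.

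We average this inequality over $S$. The mean of the $g_j$ is within $\chi+z$ of $\gamma$, and the mean of their norms is at most $\|\gamma\|+z+\Xi$. Thus

$$\|\gamma\|^2-\|\gamma\|(\chi+z)\le z(\|\gamma\|+z+\Xi).$$

Using $\|\gamma\|(\chi+2z)\le\frac12\|\gamma\|^2+\frac12(\chi+2z)^2$ and then Young's inequality, we obtain

$$\|\gamma\|^2\le\chi^2+4\chi z+6z^2+2z\Xi\le Y+16hz^2/\lambda.$$

Now $2\mu G\le\|\gamma\|^2$, $V\le(1+\lambda)G$ and $z^2\le18\kappa^2h\|b\|^2+2\nu^2$. It follows that

$$cV\le\frac{c(1+\lambda)Y}{2\mu}+\frac{288\lambda\kappa^2h^2}{\omega\mu}\|b\|^2+\frac{32\lambda h}{\omega\mu}\nu^2\le\frac{c(1+\lambda)Y}{2\mu}+\frac{\lambda\|b\|^2}{4Lh}+\frac{\nu^2}{L},$$

where the last step uses (A). Combining this with (11) proves the lemma. ∎

Lemma 4 loses a power of $h$, which the larger teams avoid. The difficulty is that team members measure gradients at their own parameters, so their scores are biased for worker $i$. However, if worker $i$ has nearly the largest risk, a distant member itself supplies a descent direction.

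**Lemma 5.** *In case (B),*

$$G^+\le(1-c)G+\frac{c(1+\lambda)\chi^2}{2\mu}+\frac{\nu^2}{L}.$$

*Proof.* Fix any $i\in S$ and omit it from the subscripts of $b$ and $r$. Put

$$\gamma=\nabla F(\theta_i),\qquad\delta=G-\Phi(\theta_i),\qquad x=\nu+\sqrt{2\kappa L\delta}.$$

Let $k^*$ be the least $k\ge1$ with $\rho^k\ge h$, so that $k^*\le K$.

For $1\le k\le k^*$ and $j\in S_{i,k}$, the list $P_k$ contains $\operatorname{dir}(\theta_j-\theta_i)$. Strong convexity gives

$$\delta\ge\Phi(\theta_j)-\Phi(\theta_i)\ge-b_k\|\theta_j-\theta_i\|+\frac\mu2\|\theta_j-\theta_i\|^2.$$

Hence $\|\theta_j-\theta_i\|\le2b_k/\mu+\sqrt{2\delta/\mu}$, and so

$$r_k+\nu\le2\kappa b_k+x.\tag{12}$$

This also holds for $k=0$. By (9), $b_{k+1}+x\le5\kappa(b_k+x)$ for $k<k^*$. Therefore

$$b_{k^*}+x\le(5\kappa)^K(b_0+x).\tag{13}$$

Let $\bar g=h^{-1}\sum_{j\in S}g_j$. Since $S_{i,k^*}=S$, the list $P_{k^*}$ contains $\operatorname{dir}(-\bar g)$. We claim that

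$$\|\gamma\|\le b_{k^*}+\|\bar g-\gamma\|.$$

If $\langle\gamma,\bar g\rangle\le0$, then already $\|\gamma\|\le\|\bar g-\gamma\|$. Otherwise, the component of $\gamma$ along $\bar g$ has length at most $b_{k^*}$, and the orthogonal component has length at most $\|\bar g-\gamma\|$. This proves the claim.

We also have $\|\bar g-\gamma\|\le\chi+r_{k^*}+\nu$. With $A=(5\kappa)^{K+1}$, (12) and (13) give $\|\gamma\|\le\chi+A(b_0+x)$. Since $2\mu\Phi(\theta_i)\le\|\gamma\|^2$,

$$G=\Phi(\theta_i)+\delta\le\frac{(1+\lambda)\chi^2}{2\mu}+\frac{3A^2}{\lambda\mu}(b_0^2+\nu^2)+\Big(1+\frac{6\kappa^2A^2}{\lambda}\Big)\delta.$$

By (B), $c\le\lambda/(25\kappa^2A^2)$, and thus

$$cG\le\frac{c(1+\lambda)\chi^2}{2\mu}+\frac{b_0^2+\nu^2}{2L}+\delta.$$

Inequality (10) reads $\Phi(\theta_i^+)\le G-\delta-(b_0^2-\nu^2)/(2L)$. Adding the last two inequalities and maximizing over $i$ proves the lemma. ∎

Take $V_t$ as in Lemma 4 in case (A), and $V_t=G_t$ in case (B). Taking expectations and using (7) and (8), we obtain a common recursion.

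**Proposition 1.** *In both cases and in both phases, $G_t\le V_t\le2G_t$ and*

$$\mathbb EV_{t+1}\le\Big(1-c+\frac{2^{12}}p\Big)\mathbb EV_t+\frac{c(1+\lambda)^2}{2\mu}\,\mathbb E\chi_t^2+\frac{2^{11}d\sigma^2}{Lqp}+\frac{72\beta^2}{L}.\tag{14}$$

### C. Convergence of ZOVD

**Theorem 1.** *Suppose Assumptions 1–3 hold and $S$ is an $\omega$-admissible honest group of size $h$. Let $p\ge2^{14}\omega$ and $qp\ge64\kappa d/h$. Then, under any attack and for every $T\le m/(Mp)$, Algorithm 1 satisfies*

$$\mathbb EG_T\le2\Big(1-\frac1{2\omega}\Big)^T\Phi(0)+\Big(\frac{16d}{h}+2^{12}\omega\Big)\frac{d\sigma^2}{\mu qp}+\frac{144\omega\beta^2}{L}.\tag{15}$$

*Proof.* By (4) and conditional independence,

$$\mathbb E\chi_t^2\le\frac{4d}{qph}\,(d\sigma^2+2L\,\mathbb EV_t).$$

Substitute this in (14) with $\lambda=1$. The coefficient of $\mathbb EV_t$ becomes

$$1-\frac1\omega+\frac{2^{12}}p+\frac{16\kappa d}{\omega qph}\le1-\frac1{2\omega}.$$

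The remaining terms sum to at most $(8d/(\omega h)+2^{11})\,d\sigma^2/(\mu qp)+72\beta^2/L$. Summing the geometric series and using $V_0\le2\Phi(0)$ gives (15). ∎

The contraction factor involves neither the number of attackers nor the spectrum of the graph. The last term of (15) can be made arbitrarily small by decreasing $u$, with no extra evaluations. We now show that the second phase gives the sharp constant.

**Theorem 2.** *Suppose Assumptions 1–3 hold. Let $\lambda\in(0,1]$, $\omega\ge1$ and $\ell\ge\max\{1,\log m\}$ satisfy $m\ge10^6\kappa M^2\omega^2\ell^2/\lambda^7$. Run Algorithm 2 with*

$$T=\lceil2\omega\ell/\lambda^2\rceil,\qquad p=\lfloor\lambda m/(4TM)\rfloor,\qquad m_0=m-2TMp.$$

*Each honest worker uses $m$ samples and at most $(1+\lambda/4)(d+1)m$ evaluations. Under any attack, every $\omega$-admissible honest group of size $h$ satisfies*

$$\mathbb EG_{2T}\le(1+\lambda)^6\frac{d\sigma^2}{2\mu hm}+\frac{2\cdot10^5M\omega^2\ell}{\lambda^5}\,\frac{\sigma^2}{\mu m}+2e^{-\ell}\Phi(0)+\frac{288\omega\beta^2}{\lambda^2L}.\tag{16}$$

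*Proof.* Every sample costs $d+1$ evaluations, except for the $Tp\le\lambda m/4$ samples used in second-phase corrections, which cost twice as much. This proves the evaluation count.

Since $T\le3\omega\ell/\lambda^2$, the condition on $m$ gives

$$p\ge\frac{\lambda^3m}{24M\omega\ell},\qquad p\ge\frac{2^{14}\omega}{\lambda^3},\qquad p^2\ge\frac{1344\kappa m}{\lambda}.\tag{17}$$

Also, $m_0\ge(1-\lambda/2)m\ge m/(1+\lambda)$ and $\lambda m_0\ge2p$. Admissibility implies $\omega\ge\kappa$, so Theorem 1 applies to the first phase. With $\Gamma=\mathbb EG_T$, it gives

$$\Gamma\le2e^{-\ell}\Phi(0)+\Big(\frac{16d}h+2^{12}\omega\Big)\frac{\sigma^2}{\mu p}+\frac{144\omega\beta^2}{L}.\tag{18}$$

For $t\ge T$, the error $\xi_j$ is the error of the ideal version of $\hat g_j$ plus a conditionally centered correction error. By (3) and (6),

$$\mathbb E\chi_t^2\le\frac{(1+\lambda)d\sigma^2+4L\Gamma/\lambda}{hm_0}+\frac{8L(\mathbb EV_t+\Gamma)}{ph}.$$

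Substitute this in (14). By (17), the coefficient of $\mathbb EV_t$ is at most

$$1-c+\frac{2^{12}}p+\frac{16c\kappa}{p}\le1-c\Big(1-\frac\lambda2\Big)\le1-\frac c{1+\lambda}.$$

Iterating $T$ times from $\mathbb EV_T\le2\Gamma$ gives

$$\mathbb EG_{2T}\le\frac{(1+\lambda)^4d\sigma^2}{2\mu hm_0}+\Big(2e^{-cT/2}+\frac{16\kappa}{\lambda m_0}+\frac{32\kappa}p\Big)\Gamma+\frac\omega{\lambda^2}\Big(\frac{2^{12}\sigma^2}{\mu p}+\frac{144\beta^2}L\Big).$$

Because $e^{-cT/2}\le e^{-\ell}\le1/p$, the coefficient of $\Gamma$ is at most $42\kappa/p\le1$. We apply the bound $42\kappa/p$ to the term $16d\sigma^2/(\mu hp)$ in (18). By (17), the product is at most $\lambda d\sigma^2/(2\mu hm)$. We apply the bound $1$ to the other terms of (18). This yields

$$\mathbb EG_{2T}\le\big((1+\lambda)^5+\lambda\big)\frac{d\sigma^2}{2\mu hm}+\frac{2^{13}\omega\sigma^2}{\lambda^2\mu p}+2e^{-\ell}\Phi(0)+\frac{288\omega\beta^2}{\lambda^2L}.$$

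The first inequality in (17) now gives (16). ∎

For a budget of $m$ samples and $Q$ evaluations per worker, write $\bar m=\min\{m,Q/d\}$.

**Corollary 1.** *Suppose Assumptions 1–3 hold with $\sigma>0$, and fix $\eta>0$. Let $d\to\infty$, with $\kappa$, $\log(e\Delta)$ and $\ell=\log\bar m+\log(2+\mu U/\sigma^2)$ all at most $d^{o(1)}$. Algorithm 2 can be run within the budget so that the following hold on every network and under every attack.*

1. *Let $\bar h\le d^{1/7-\eta}$ and $\bar m\ge\bar h^6d^\eta$. With $K=1$ and $\rho=2$, every honest group of size $h\le\bar h$ satisfies*
$$\mathbb EG_{2T}\le(1+o(1))\frac{d\sigma^2}{2\mu h\bar m}.$$
2. *Let $\bar m\ge d^\eta$. With a choice of $K$ and $\rho$ that requires exponential time and communication, every honest group of size $h\le d$ satisfies*
$$\mathbb EG_{2T}\le(1+o(1))\frac{d\sigma^2}{2\mu h\bar m}+d^{o(1)}\frac{\sigma^2}{\mu\bar m}.$$
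*In particular, the bound (1) holds for all $h\le d^{1-\eta}$.*

*Proof.* Take $\lambda=1/\log d$ and use $\lfloor\bar m/((1+\lambda)(1+1/d))\rfloor=(1-o(1))\bar m$ samples. This respects both budgets. For sufficiently small $u$, the last two terms of (16) are $\mathcal O(\sigma^2/(\mu\bar m))$.

For the first claim, take $\omega=1152\kappa^3\bar h^3$. Then $M=d^{o(1)}$, and the sample condition of Theorem 2 holds for large $d$. The second term of (16) is at most $\bar h^6d^{o(1)}\sigma^2/(\mu\bar m)$, and $\bar h^6d^{o(1)}=o(d/\bar h)$.

For the second claim, take

$$K=\Big\lceil\sqrt{\log d/\log(5\kappa)}\Big\rceil,\qquad\rho=\lceil d^{1/K}\rceil,\qquad\omega=(5\kappa)^{2K+4}.$$

Then $H\ge d$, $K\to\infty$ and $K\log(5\kappa)=o(\log d)$. Hence $M$ and $\omega$ are $d^{o(1)}$, and Theorem 2 applies in case (B). ∎

The parameters do not depend on $h$, apart from the cap $\bar h$ in the first claim. One execution therefore gives each group the guarantee for its own size. A worker in a larger honest component is covered by any connected subset of the permitted size that contains it.

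## V. Lower Bounds

We now show that the constant in (1) is optimal, and that (1) cannot hold in general for $h\ge d^{1+\eta}$. The first part below is a standard van Trees argument [20]. The second hides the honest observations in a mixture, an idea used for bandits with adversarial users in [21], [22].

**Theorem 3.** *Let $\sigma>0$. Consider any protocol, with unrestricted computation and communication, that uses at most $m$ samples and $Q$ evaluations per worker. Let $\theta_1$ be the output of honest worker $1$. In each part, the bound holds for some problem that satisfies Assumptions 1–2 and $\Phi(0)\le U$.*

1. *If exactly $h$ workers are honest and all others are silent, then*
$$\mathbb E\Phi(\theta_1)\ge\Big(\frac{2\mu h\bar m}{d\sigma^2}+\frac{\pi^2}U\Big)^{-1}.$$
2. *If $d\ge20$ and $\alpha\in(0,1]$, then on any network some attack by at most $\alpha n$ workers forces*
$$\mathbb E\Phi(\theta_1)\ge\frac17\min\Big\{U,\ \frac{\alpha^2\sigma^2}{3200\,\mu\bar m\log^2(40n)}\Big\}.$$

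*Proof.* Take $f(X,\theta)=\frac\mu2\|\theta\|^2-\langle X,\theta\rangle$ with $X\sim\mathcal N(\phi,\sigma^2I)$. Then $\Phi(\theta)=\|\mu\theta-\phi\|^2/(2\mu)$.

Orthogonalize each query against the earlier queries to the same sample. An informative query is then a unit vector $a$, and its answer $y=\langle a,X\rangle$ is conditionally $\mathcal N(\langle a,\phi\rangle,\sigma^2)$. Each worker makes at most $Q'=\min\{Q,dm\}=d\bar m$ such queries. We pad with $a=0$ to make the number exactly $Q'$.

*Part 1.* Let $dr^2=2\mu U$. Draw the coordinates of $\phi$ independently with density $r^{-1}\cos^2(\pi x/(2r))$ on $[-r,r]$. This density has Fisher information $\pi^2/r^2$.

Let $\Psi$ be the gradient in $\phi$ of the logarithm of the joint density of $\phi$ and the answers. The likelihood contributes the martingale sum $\sigma^{-2}\sum a\,(y-\langle a,\phi\rangle)$ over the $hQ'$ queries. Therefore

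$$\mathbb E\|\Psi\|^2\le hQ'/\sigma^2+d\pi^2/r^2.$$

We may assume that the risk is finite. Integration by parts gives $\mathbb E\langle\mu\theta_1-\phi,\Psi\rangle=d$. By Cauchy–Schwarz, $\mathbb E\|\mu\theta_1-\phi\|^2\ge d^2/\mathbb E\|\Psi\|^2$. This proves the bound on average over $\phi$, and hence for some $\phi$.

*Part 2.* Let $R$ be the minimum in the statement. Set

$$dr^2=2\mu R,\qquad\epsilon=\alpha/10,\qquad\Lambda=\log(40n),\qquad\tau=r^2Q'/\sigma^2.$$

Then $\tau\le\epsilon^2/(16\Lambda^2)$. Draw $\phi$ uniformly from $\{\pm r\}^d$, and corrupt each worker $j\ne1$ independently with probability $\epsilon$.

In a reference experiment $\mathbb P_0$, all workers follow the protocol with data of mean zero, so the execution is independent of $\phi$. Order all queries by round and then by worker. Realize the answer to the $t$-th query $a_{j,t}$ of worker $j$ as $\sigma(W_j(t)-W_j(t-1))$, where the $W_j$ are independent Brownian motions. Define

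$$N_j(x)=\frac1\sigma\int_0^x\langle a_{j,\lceil y\rceil},\phi\rangle\,dW_j(y),\qquad Z_j=\exp\big(N_j-\tfrac12[N_j]\big),$$

where $[N_j]$ is the quadratic variation. By the Cameron–Martin formula, a true answer under $\phi$ is obtained by drawing the $t$-th Brownian segment with density $Z_j(t)/Z_j(t-1)$.

Let $\tilde Z_j$ be $Z_j$ stopped when it first reaches $1/(1-\epsilon)$. By continuity,

$$D_j=\frac{1-(1-\epsilon)\tilde Z_j}{\epsilon}$$

is a bounded nonnegative martingale starting at $1$. An attacker $j$ follows the protocol on invented answers, drawing each segment with density $D_j(t)/D_j(t-1)$. This uses only $\phi$ and its own past.

Averaged over the attacker set, the attacked experiment has density

$$Z_1\prod_{j\ne1}\big((1-\epsilon)Z_j+\epsilon D_j\big)\tag{19}$$

with respect to $\mathbb P_0$, with all processes evaluated at $Q'$. Let $\mathcal E$ be the event that $\sup_{x\le Q'}|\log Z_j(x)|<\epsilon$ for all $j$. On $\mathcal E$ no process is stopped, so (19) equals $Z_1\ge e^{-\epsilon}\ge0.9$.

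We next bound $\mathbb P_0(\mathcal E)$. For fixed $\|a\|\le1$, the variable $\langle a,\phi\rangle/r$ is $1$-sub-Gaussian, so $\mathbb E\exp(\langle a,\phi\rangle^2/(4r^2))\le\sqrt2$. The queries are independent of $\phi$ under $\mathbb P_0$. Jensen's and Markov's inequalities therefore give

$$\mathbb P_0\big([N_j](Q')>4\tau\Lambda\big)\le\sqrt2e^{-\Lambda}.$$

The exponential martingale inequality $\Pr(\sup|N|\ge x,\ [N]\le y)\le2e^{-x^2/(2y)}$ gives

$$\mathbb P_0\big(\sup|N_j|\ge\sqrt{8\tau}\,\Lambda,\ [N_j](Q')\le4\tau\Lambda\big)\le2e^{-\Lambda}.$$

Since $\sqrt{8\tau}\,\Lambda+2\tau\Lambda<\epsilon$, a union bound yields $\mathbb P_0(\mathcal E)\ge1-(2+\sqrt2)/40>0.9$.

Under $\mathbb P_0$, Hoeffding's inequality shows that the signs of $\theta_1$ and $\phi$ differ in more than $d/4$ coordinates with probability at least $1-e^{-d/8}>0.9$. On this event, $\Phi(\theta_1)\ge R/4$. By (19), the event has probability at least $0.9\cdot0.8=0.72$ under attack.

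By Markov's inequality, more than $\alpha n$ workers are corrupted with probability at most $0.1$. Hence some fixed $\phi$ and some fixed set of at most $\alpha n$ attackers give $\mathbb E\Phi(\theta_1)\ge0.62R/4\ge R/7$. ∎

Part 1 matches (1), including the constant, whenever $d\sigma^2/(\mu h\bar m)=o(U)$. For Part 2, take the complete graph with $n=2h$, $\alpha=1/2$ and $U\ge\sigma^2/(\mu\bar m)$. Worker $1$ then belongs to an honest group of size $h$, yet its risk is at least a constant times $\sigma^2/(\mu\bar m\log^2(80h))$. This exceeds (1) by an unbounded factor when $h\ge d^{1+\eta}$.

## VI. Conclusion

Under Assumptions 1–3, validated descent converges geometrically to an explicit statistical error on any network and with any number of attackers. In the regimes of Corollary 1, this error has the attack-free minimax constant, in both samples and function evaluations. The constant is attained in polynomial time for groups of size up to $d^{1/7-\eta}$. It is attained with exponential resources up to $d^{1-\eta}$, where the exponent is optimal. We have not determined whether polynomial time and communication suffice for the whole range.

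## References

[1] J. Duchi, M. Jordan, M. Wainwright, and A. Wibisono, "Optimal rates for zero-order convex optimization: The power of two function evaluations," *IEEE Trans. Inform. Theory*, vol. 61, 2015.

[2] D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett, "Byzantine-robust distributed learning: Towards optimal statistical rates," arXiv:1803.01498, 2018.

[3] M. Egger, M. Bakshi, and R. Bitar, "Byzantine-resilient zero-order optimization for communication-efficient heterogeneous federated learning," arXiv:2502.00193, 2025.

[4] C. Fang, Z. Yang, and W. Bajwa, "BRIDGE: Byzantine-resilient decentralized gradient descent," arXiv:1908.08098, 2019.

[5] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "Unified breakdown analysis for Byzantine robust gossip," in *Proc. ICML*, 2025.

[6] S. Zhang, C. Qian, X. Liu, and C. Zou, "Toward exact convergence in Byzantine-robust decentralized learning: A statistical identification approach," arXiv:2604.10013, 2026.

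[7] J. Hu, G. Chen, H. Li, T. Han, and T. Huang, "Resilient decentralized preconditioned stochastic proximal optimization with gradient sketching over time-varying networks," arXiv:2607.10791, 2026.

[8] X. Cao and L. Lai, "Adversarially robust zeroth-order ADMM consensus over networks."

[9] Q. Li, B. Kailkhura, R. Goldhahn, P. Ray, and P. Varshney, "Robust decentralized learning using ADMM with unreliable agents," arXiv:1710.05241.

[10] M. Charikar, J. Steinhardt, and G. Valiant, "Learning from untrusted data," in *Proc. STOC*, 2017.

[11] C. Xie, O. Koyejo, and I. Gupta, "Zeno: Byzantine-suspicious stochastic gradient descent," arXiv:1805.10032, 2018.

[12] X. Cao and L. Lai, "Distributed gradient descent algorithm robust to an arbitrary number of Byzantine attackers," *IEEE Trans. Signal Processing*, vol. 67, 2019.

[13] S. Guo et al., "Byzantine-resilient decentralized stochastic gradient descent," arXiv:2002.08569, 2020.

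[14] N. Collina, I. Globus-Harris, S. Goel, V. Gupta, A. Roth, and M. Shi, "Collaborative prediction: Tractable information aggregation via agreement," arXiv preprint, 2025.

[15] M. Pease, R. Shostak, and L. Lamport, "Reaching agreement in the presence of faults," *J. ACM*, vol. 27, 1980.

[16] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *Advances in Neural Information Processing Systems*, 2013.

[18] R. Frostig, R. Ge, S. Kakade, and A. Sidford, "Competing with the empirical risk minimizer in a single pass," in *Proc. COLT*, 2015.

[19] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[20] R. Gill and B. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

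[21] J. Kwon, Y. Efroni, C. Caramanis, and S. Mannor, "Coordinated attacks against contextual bandits: Fundamental limits and defense mechanisms," arXiv:2201.12700, 2022.

[22] A. Mitra, A. Adibi, G. Pappas, and H. Hassani, "Collaborative linear bandits with adversarial agents: Near-optimal regret bounds," arXiv:2206.02834, 2022.
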